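\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\IN}{\text{in}}
\newcommand{\OUT}{\text{out}}
\newcommand{\R}{\mathbb{R}}

\title{Exact conditions for well-posed leak localization\\ in parallel pipe networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Head and flow sensors at the two ends of a set of parallel pipes yield, in each steady state, one plausible leak position in every pipe. Moln\"o and Sandberg showed that a second state can single out the leaking pipe if the first state has zero head loss and the head loss functions are proportional. They also showed that no data separate two identical pipes or two linear pipes. We give necessary and sufficient conditions in their model, which has one leak, known head loss functions and exact data. For $C^2$ head loss functions with positive derivatives, we determine exactly when no small perturbation of an arbitrary nominal state rejects a false pipe. We deduce that for a class of analytic laws, which includes distinct Hazen--Williams pipes, any first state and almost any second state localize the leak. Finally, we allow the head loss functions to be arbitrary increasing bijections of the real line that fix zero. We prove that, if all states are available, identical pipes and linear pipes are the only pairs that cannot be separated.
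\end{abstract}

\section{Introduction}

A buried pipe has to be excavated before it can be repaired, so a water utility needs to know where a leak is before it acts. Pressure and flow readings can supply this information when they are compared with a hydraulic model. This approach goes back at least to~\cite{pudar}, and~\cite{vrachimis} is a recent example. No algorithm can succeed, however, if two different leaks produce the same readings. It is therefore useful to know exactly when this happens.

For single pipes and trees, steady-state boundary data determine the leak~\cite{lindstrom}. Moln\"o and Sandberg~\cite{MS} studied the simplest networks with loops, consisting of $n$ pipes between two metered junctions. There, one hydraulic state leaves one candidate position in each pipe. Their main theorem~\cite[Section~4]{MS} gives conditions under which a small perturbation of the state rejects the false candidates. It requires a nominal state with zero head loss, and head loss functions that are multiples of each other. Its proof also divides by their derivatives at zero flow, which vanish for the Hazen--Williams and quadratic laws. In~\cite[Section~5]{MS}, isolation is shown to be impossible for two identical pipes and for two linear pipes. These results leave open what happens at other nominal states and for non-proportional pipes, and whether there are more impossible cases. We are not aware of later work that answers these questions.

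Our proofs borrow from three other areas. The local problem reduces to a functional equation that Adler~\cite{adler} solved in a study of integrable lattices. The global problem uses the content and co-content functions of nonlinear resistor theory~\cite{millar}. It also uses the strategy of deriving Lipschitz regularity from monotonicity, which is familiar from the theory of means~\cite{DP}.

We keep the model of~\cite{MS} and prove the following.
\begin{enumerate}[label=\arabic*)]
\item At any nominal state, we give a \emph{necessary and sufficient condition} for a false pipe to survive all small perturbations (Theorem~\ref{thm:local}). The head loss functions need only be $C^2$, with positive derivatives, near the nominal flows. Apart from a matching condition, the exceptions come from an explicit six-parameter family.
\item Suppose the head loss functions are distinct, odd, analytic with positive derivative at nonzero flow, and satisfy a growth condition. Then \emph{every nominal state and almost every second state} localize the leak (Theorem~\ref{thm:two}). For a class of proportional laws, we also give explicit pairs of states that never fail (Proposition~\ref{prop:pairs}).
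\item \emph{The two impossible cases of~\cite{MS} are the only ones} (Theorem~\ref{thm:global}). Here the head loss functions are arbitrary increasing bijections of $\R$ that fix zero, and all states are available. If neither case occurs in the network, $n$ states suffice (Corollary~\ref{cor:n}).
\end{enumerate}

Section~\ref{sec:model} describes the model and the problem. Section~\ref{sec:prelim} compares two leak candidates. Section~\ref{sec:local} treats isolation from two states, and Section~\ref{sec:global} determines the impossible cases.

\section{Network model and localization problem}
\label{sec:model}

An inlet and an outlet are joined by $n\geq2$ pipes. A flow $q$ through an intact pipe $i$ causes the head loss $U_i(q)$. Throughout the paper,
\begin{equation}\label{eq:standing}
U_i:\R\to\R \text{ is a known increasing bijection with } U_i(0)=0 .
\end{equation}
In particular, $U_i$ and $f_i:=U_i^{-1}$ are continuous.

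Pipe $k$ leaks at the relative position $x\in(0,1)$. The flow in this pipe is $a$ on the inlet side of the leak and $b$ on the outlet side. Sensors measure the heads $h_\IN,h_\OUT$ and the total flows $q_\IN,q_\OUT$. With $h:=h_\IN-h_\OUT$, the model of~\cite{MS} reads
\begin{gather}
h=xU_k(a)+(1-x)U_k(b),\label{eq:head}\\
q_\IN=a+\sum_{i\neq k}f_i(h),\qquad q_\OUT=b+\sum_{i\neq k}f_i(h).\label{eq:flow}
\end{gather}
The leak flow is $\ell:=q_\IN-q_\OUT=a-b$. We call a pair $(h,\ell)\in\R\times(0,\infty)$ a \emph{state}.

By~\eqref{eq:standing}, the map $(a,b)\mapsto(h,\ell)$ is a homeomorphism of $\R^2$. A state thus determines both measured flows. If $h$ is fixed and $\ell$ runs from $0$ to $\infty$, then $a$ increases strictly from $f_k(h)$ to $\infty$, and $b$ decreases strictly from $f_k(h)$ to $-\infty$.

\begin{prob}\label{problem}
Determine $k$ and $x$ from exact sensor readings in one or more states.
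\end{prob}

\begin{rem}
We use no model of the leak itself. If $\ell$ is a function of the head at the leak and takes all positive values, as for the usual emitter law, then every state is reached by suitable $h_\IN$ and $h_\OUT$. Both coordinates of a state are measured, so the operator can recognize it without knowing $k$ or $x$.
\end{rem}

\section{Preliminary results on competing candidates}
\label{sec:prelim}

Fix a pipe $j\neq k$ and abbreviate
\[
U:=U_k,\qquad V:=U_j,\qquad f:=f_k,\qquad F:=f_j,\qquad \delta:=F-f .
\]
If the leak were in pipe $j$, then by~\eqref{eq:flow} the flows on its two sides would be
\[
\tilde a:=a+\delta(h),\qquad \tilde b:=b+\delta(h).
\]
The \emph{candidate} $(j,y)$, a leak in pipe $j$ at position $y$, explains the readings exactly when the residual
\begin{equation}\label{eq:res}
r_j:=h-yV(\tilde a)-(1-y)V(\tilde b)
\end{equation}
is zero. We then say that $(k,x)$ and $(j,y)$ \emph{agree} in the state. This means that they predict the same $q_\IN$ from $(h,\ell)$, so agreement is a symmetric relation.

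Since $\tilde b<F(h)<\tilde a$, agreement holds for exactly one $y$, namely
\begin{equation}\label{eq:xj}
x_j=\frac{h-V(\tilde b)}{V(\tilde a)-V(\tilde b)}\in(0,1),
\end{equation}
as shown in~\cite[Section~3]{MS}. A collection of states \emph{rejects} pipe $j$ if $x_j$ is not constant on it. It solves Problem~\ref{problem} if it rejects all $j\neq k$. One state is therefore never enough.

The flows of two agreeing candidates differ by a function of $h$ alone. The next lemma is a dual statement: if they always agree, their head losses differ by a function of $\ell$ alone. For linear pipes, this was observed in~\cite[Section~5.3]{MS}.

\begin{lem}\label{lem:recip}
Suppose $(k,x)$ and $(j,y)$ agree in all states. Then $y=x$, and there is a continuous function $\Omega$ on $[0,\infty)$, with $\Omega(0)=0$, such that for all $h\in\R$ and $\ell\geq0$,
\begin{equation}\label{eq:recip}
U(a)-V(\tilde a)=(1-x)\Omega(\ell),\qquad V(\tilde b)-U(b)=x\Omega(\ell).
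\end{equation}
\end{lem}

\begin{proof}
Let $\Psi(q):=\int_0^qU$ and
\[
E(q;h,\ell):=hq-x\Psi(q)-(1-x)\Psi(q-\ell).
\]
This function is strictly concave in $q$. By~\eqref{eq:head}, its maximum $W(h,\ell)$ is attained at $q=a(h,\ell)$. The increment of $W$ between two points lies between the two increments of $E$ obtained by freezing $q$ at either maximizer. As $a$ is continuous, $W$ is therefore $C^1$, with
\[
dW=a\,dh+(1-x)U(b)\,d\ell .
\]
The same construction for $(j,y)$ gives a function $\tilde W$. By agreement, $d\tilde W=\tilde a\,dh+(1-y)V(\tilde b)\,d\ell$ for $\ell>0$.

Hence $\tilde W-W-\int_0^h\delta$ depends only on $\ell$, and so does its derivative $(1-y)V(\tilde b)-(1-x)U(b)$. As $\ell\downarrow0$, this derivative tends to $(x-y)h$. Thus $y=x$, and the second identity in~\eqref{eq:recip} defines $\Omega$. The first identity follows by comparing~\eqref{eq:head} with $r_j=0$.
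\end{proof}

\section{Necessary and sufficient conditions for leak isolation}
\label{sec:local}

Consider a nominal state $(h_0,\ell_0)$ with flows $a_0,b_0,\tilde a_0,\tilde b_0$. We call it \emph{regular} if $U$ is $C^2$ with $U'>0$ near $a_0,b_0,f(h_0)$, and $V$ is $C^2$ with $V'>0$ near $\tilde a_0,\tilde b_0,F(h_0)$. Near a regular state, we use the variables
\[
s_1:=xU(a),\qquad s_2:=(1-x)U(b),\qquad s_3:=-h,
\]
which lie in the plane $\Pi=\{s_1+s_2+s_3=0\}$. We write $D:=\delta'(h)$ and
\begin{equation}\label{eq:R}
R_1(s_1):=xU'(a),\qquad R_2(s_2):=(1-x)U'(b),\qquad R_3(s_3):=\frac1{\delta'(-s_3)} .
\end{equation}
Here $R_1$ and $R_2$ are the resistances of the two sections of the leaking pipe, as functions of their head losses. The function $R_3$ is used only when $D\neq0$.

For any three functions $R_\mu(s_\mu)$, $\mu=1,2,3$, put
\[
p_\mu:=R_\mu',\qquad A_\mu:=R_\mu'',\qquad S_1:=R_2+R_3,\qquad N_1:=A_1S_1-p_2p_3 .
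\]
Define $S_2,S_3,N_2,N_3$ by cyclic permutation, and let
\begin{equation}\label{eq:nu}
\Phi:=\sum_\mu p_\mu S_\mu,\qquad
\nu:=\frac{N_1\sum_\mu S_\mu-\sum_\mu p_\mu^2S_\mu}{S_1S_2S_3}.
\end{equation}
We call a smooth triple $(R_1,R_2,R_3)$ \emph{special} at $s^0\in\Pi$ if
\begin{enumerate}[label=(\roman*)]
\item $S_1S_2S_3\neq0$, $\Phi=0$ and $N_1=N_2=N_3$ at the point $s^0$; and
\item $R_\mu'''=\nu_0R_\mu'$ near $s_\mu^0$ for each $\mu$, where $\nu_0$ is the constant $\nu(s^0)$.
\end{enumerate}
A special triple is fixed by the seven numbers $R_\mu,p_\mu,N_1$ at $s^0$, which are subject to $\Phi=0$. These triples thus form a six-parameter family. Their members are quadratic polynomials if $\nu_0=0$, and otherwise constants plus hyperbolic or trigonometric functions.

The identity $\Phi\equiv0$ on $\Pi$ is equation~(10) of Adler~\cite{adler}, who listed its solutions up to changes of variables. The next lemma is a version of that classification in terms of initial values. We prove it because we need it for real $C^1$ functions.

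\begin{lem}\label{lem:adler}
Let $R_1,R_2,R_3$ be $C^1$, with $S_1S_2S_3\neq0$ at $s^0\in\Pi$. Then $\Phi$ vanishes near $s^0$ in $\Pi$ if and only if the triple is special at $s^0$.
\end{lem}

\begin{proof}
We begin with some identities for $C^3$ triples. The operator $\partial_{12}:=\partial/\partial s_1-\partial/\partial s_2$ and its permutations are tangent to $\Pi$. Differentiation gives
\begin{equation}\label{eq:T}
\partial_{12}\Phi=N_1-N_2,\qquad
T_1:=\partial_{13}\partial_{12}\Phi=R_1'''S_1-A_2(p_1-p_3)-A_3(p_1-p_2),
\end{equation}
and we define $T_2,T_3$ cyclically. At any point where (i) holds, with common value $N$ of the $N_\mu$, we claim that
\begin{equation}\label{eq:alg}
A_2(p_1-p_3)+A_3(p_1-p_2)=\nu p_1S_1,\qquad A_1A_2+A_2A_3+A_3A_1=\nu N .
\end{equation}
To see this, substitute $A_1=(N+p_2p_3)/S_1$ and its permutations. The first left side, multiplied by $S_2S_3$, becomes
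\[
p_1\Big(N\sum S_\mu-\sum p_\mu^2S_\mu\Big)+(p_1^2-N)\Phi .
\]
The second left side, multiplied by $S_1S_2S_3$, becomes
\[
N\Big(N\sum S_\mu-\sum p_\mu^2S_\mu\Big)+\Big(N\sum p_\mu+p_1p_2p_3\Big)\Phi .
\]
Since $\Phi=0$, this proves~\eqref{eq:alg}.

\emph{Sufficiency.} For a special triple, differentiating~\eqref{eq:T} with the help of (ii) gives
\[
\partial_{23}T_1=0,\qquad
\partial_{12}T_1=\nu_0N_1-(A_1A_2+A_2A_3+A_3A_1),\qquad
\partial_{12}^2T_1=\nu_0T_1 .
\]
On $\Pi$, therefore, $T_1$ is a function of $s_1$ alone and solves $T_1''=\nu_0T_1$. By~\eqref{eq:alg}, its value and derivative vanish at $s^0$. Hence $T_1\equiv0$, and likewise $T_2\equiv T_3\equiv0$. These three derivatives span all second derivatives of $\Phi$ along $\Pi$. By (i) and~\eqref{eq:T}, $\Phi$ and its first derivatives along $\Pi$ vanish at $s^0$. Thus $\Phi\equiv0$.

\emph{Necessity.} Suppose $\Phi\equiv0$ and the triple is $C^r$, $r\geq1$. Put $s_3=-s_1-s_2$ and integrate over a short fixed interval of $s_2$:
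\[
p_1(s_1)\int S_1\,ds_2=-R_1(s_1)\int(p_2+p_3)\,ds_2-\int(p_2R_3+p_3R_2)\,ds_2 .
\]
Integration by parts removes $p_3$, so all the integrals are $C^r$ in $s_1$. The integral on the left is nonzero. Hence $R_1$ is $C^{r+1}$, and by symmetry so are $R_2$ and $R_3$. The triple is thus $C^3$ near $s^0$.

By~\eqref{eq:T} and~\eqref{eq:alg}, condition (i) and the equations $R_\mu'''=\nu p_\mu$ now hold at all nearby points of $\Pi$. Along the line $s^0+\tau(1,1,-2)$, the nine quantities $R_\mu,p_\mu,A_\mu$ therefore solve an autonomous differential equation. By~\eqref{eq:nu}, its right side is smooth where $S_1S_2S_3\ne0$. The special triple with the same values of these quantities at $s^0$ also satisfies $\Phi\equiv0$, so it solves the same initial value problem. The two triples coincide.
\end{proof}

We can now say exactly when a false pipe survives all small perturbations.

\begin{thm}\label{thm:local}
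Let the nominal state be regular, and let $y$ be the value of $x_j$ in it. Then $x_j$ is constant near the nominal state if and only if one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item The function $\delta$ equals a constant $c$ near $h_0$, and
\[
yV'(q+c)=xU'(q)\ \text{ near } a_0,\qquad (1-y)V'(q+c)=(1-x)U'(q)\ \text{ near } b_0 .
\]
\item In the nominal state, $D\neq0$, $1+DS_3>0$, and the triple~\eqref{eq:R} is special. Moreover, near the nominal state, the identities
\begin{equation}\label{eq:Q}
yV'(\tilde a)=\frac{R_1}{1+DS_3},\qquad (1-y)V'(\tilde b)=\frac{R_2}{1+DS_3}
\end{equation}
hold on the curves $b=b_0$ and $a=a_0$, respectively.
\end{enumerate}
In all other cases, there are second states arbitrarily close to the nominal one that, together with it, reject pipe $j$.
\end{thm}

\begin{proof}
The residual~\eqref{eq:res} is zero in the nominal state. So $x_j$ is locally constant if and only if $dr_j\equiv0$ nearby. Let $Q_1,Q_2>0$ be the left sides in~\eqref{eq:Q}, and let $\sigma:=1-D(Q_1+Q_2)$. Since $dh=R_1\,da+R_2\,db$, we have
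\[
dr_j=(\sigma R_1-Q_1)\,da+(\sigma R_2-Q_2)\,db .
\]
If this vanishes, then $\sigma>0$ and $\sigma(1+DS_3)=1$. Conversely, \eqref{eq:Q} gives $\sigma=1/(1+DS_3)$. Hence $dr_j\equiv0$ if and only if $1+DS_3>0$ and~\eqref{eq:Q} holds in a full neighborhood. As $0<R_1,R_2<S_3$, the inequality $1+DS_3>0$ implies
\begin{equation}\label{eq:pos}
1+DR_1>0,\qquad 1+DR_2>0 .
\end{equation}

Take $(s_1,s_2)$ as coordinates and put $H:=(1+DS_3)/R_1$. Then $\partial_1\tilde a=1/R_1+D$ and $\partial_2\tilde a=D$. A direct calculation gives
\begin{equation}\label{eq:C}
\partial_1\tilde a\,\partial_2H-\partial_2\tilde a\,\partial_1H=\frac{C}{R_1^2},\qquad
C:=D'S_3+D(p_1+p_2)+D^2(R_1p_2+R_2p_1),
\end{equation}
where $D'=\delta''(h)$. Under~\eqref{eq:pos}, $(\tilde a,s_2)$ are local coordinates. So $H$ is a function of $\tilde a$ alone if and only if $C\equiv0$. Since $C$ is symmetric in the indices $1$ and $2$, the same condition says that $(1+DS_3)/R_2$ is a function of $\tilde b$ alone. Where $D\neq0$, we have $p_3=D'/D^2$ and hence $C=D^2\Phi$.

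Suppose $dr_j\equiv0$. Then~\eqref{eq:Q} gives $C\equiv0$. On the curve $b=b_0$, this is an equation $D'=\chi D$ with a continuous coefficient $\chi$. Thus $D$ is either identically zero or nowhere zero near $h_0$. In the first case, \eqref{eq:Q} is (A). In the second case, $\Phi\equiv0$, and $S_1S_2S_3\neq0$ by~\eqref{eq:pos}. Lemma~\ref{lem:adler} then gives (B).

Conversely, (A) gives~\eqref{eq:Q} in a neighborhood, with $D=0$. Under (B), Lemma~\ref{lem:adler} gives $C\equiv0$. Both sides of the first identity in~\eqref{eq:Q} are then functions of $\tilde a$ alone, so it extends from the curve $b=b_0$ to a neighborhood. The second identity extends in the same way.
\end{proof}

Case (A) says that the two pipes match locally, up to a shift in flow. Case (B) contains pairs of linear pipes with different slopes. It also contains nonlinear pairs, as the following examples show. In them, we use the measured quantities
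\[
u:=q_\IN-\sum_if_i(h)>0,\qquad v:=\sum_if_i(h)-q_\OUT>0,\qquad u+v=\ell .
\]
A leak in any pipe $i$ would have the flows $f_i(h)+u$ and $f_i(h)-v$ on its two sides.

\begin{exmp}\label{ex:exp}
Let $U_i(q)=c_i(e^q-1)$ for $q\geq0$, with distinct $c_i>0$. When all these flows are positive, a leak at position $x$ in pipe $i$ explains the data if and only if
\[
xe^{u}+(1-x)e^{-v}=1 .
\]
This condition does not involve $c_i$. The pipes are distinct, proportional and nonlinear, yet no collection of such states rejects any of them. These three properties alone thus do not guarantee isolation near a state with nonzero head loss.
\end{exmp}

\begin{exmp}\label{ex:mid}
Fix $c>1$. For $|h|\leq1$, let
\[
f_k(h)=\arctan(c\tanh h),\qquad f_j(h)=\arctan(c^{-1}\tanh h),
\]
and extend both to smooth, odd, increasing bijections of $\R$. Let $x=1/2$, and let $|h|$ and $\ell$ be small. Then $u=f_k(h+w)-f_k(h)$ and $-v=f_k(h-w)-f_k(h)$ for a small $w>0$. The subtraction formula for the tangent gives
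\[
c\cot u=(\cosh^2h+c^2\sinh^2h)\coth w+(1+c^2)\sinh h\cosh h .
\]
Adding the same formula with $(u,w)$ replaced by $(-v,-w)$, we obtain
\[
\cot u-\cot v=(c+c^{-1})\sinh2h .
\]
Together with $u+v=\ell$, this determines $u$. The equation is unchanged when $c$ is replaced by $c^{-1}$. Midpoint leaks in the two pipes therefore agree whenever $|h|$ and $\ell$ are small. For non-proportional pipes, being distinct and nonlinear thus does not guarantee isolation even near zero head loss.
\end{exmp}

The usual hydraulic laws avoid both exceptions. To state this, let $\rho_k(h):=U_k'(f_k(h))$ be the resistance of pipe $k$ as a function of head loss.

\begin{thm}\label{thm:two}
Let all $U_i$ be odd, and real analytic with $U_i'>0$ on $(0,\infty)$. Assume that $U_j\neq U_k$ for all $j\neq k$, and that there is no constant $\lambda$ with $\rho_k'''=\lambda\rho_k'$ on $(0,\infty)$. The latter holds, in particular, if
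\begin{equation}\label{eq:growth}
U_k'(q)\to\infty\quad\text{and}\quad U_k'(q)/U_k(q)\to0\qquad\text{as } q\to\infty .
\end{equation}
Then, for every $x\in(0,1)$ and every nominal state, the nominal state and any second state outside a closed set of Lebesgue measure zero solve Problem~\ref{problem}.
\end{thm}

\begin{proof}
Fix $j\neq k$, and let $y$ be the nominal value of $x_j$. The second states that fail to reject $j$ form the zero set $Z_j$ of $r_j$, which is closed. It suffices to show that $Z_j$ has measure zero.

Let $O$ be the open set of states in which $h,a,b,\tilde a,\tilde b$ are all nonzero. For fixed $h\neq0$, the four flows are strictly monotone in $\ell$, so at most four values of $\ell$ are excluded. The complement of $O$ thus has measure zero. All states in $O$ are regular, and $r_j$ is analytic on $O$ by the implicit function theorem. If $Z_j$ had positive measure, $r_j$ would vanish on a component of $O$. We apply Theorem~\ref{thm:local} at a point of that component.

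In case (A), $\delta$ is constant on an interval. By oddness and analyticity, it is constant on $(0,\infty)$. Since $\delta$ is continuous and odd, $\delta\equiv0$, which contradicts $U_j\neq U_k$. In case (B), we use $R_1(s)=x\rho_k(s/x)$ to get $\rho_k'''=\nu_0x^2\rho_k'$ on an interval. As $\rho_k$ is even and analytic away from zero, this holds on $(0,\infty)$, again a contradiction.

Finally, \eqref{eq:growth} says that $\rho_k(h)\to\infty$ and $\rho_k(h)/h\to0$. A solution of $\rho'''=\lambda\rho'$ is bounded if $\lambda<0$, a polynomial if $\lambda=0$, and a combination of $1$ and $e^{\pm\sqrt\lambda h}$ if $\lambda>0$. None of these is both unbounded and sublinear.
\end{proof}

\begin{rem}
Theorem~\ref{thm:two} covers distinct laws $c_i|q|^{\gamma_i-1}q$ with $c_i>0$ and $\gamma_i>1$, and $\alpha_iq+\beta_i|q|q$ with $\alpha_i\geq0$ and $\beta_i>0$. Different types may be mixed in one network. The number of states is optimal by Section~\ref{sec:prelim}. The exceptional set generally contains curves, namely the confusion flows of~\cite[Section~4]{MS}.
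\end{rem}

For many proportional laws, confusion flows can be avoided by a rule that the operator can check from the readings. Call a state \emph{forward} if $f_i(h)-v>0$ for all $i$, \emph{backward} if $f_i(h)+u<0$ for all $i$, and \emph{balanced} if $h=0$.

\begin{prop}\label{prop:pairs}
Let $U_i=c_iU_0$ with distinct $c_i>0$. Assume that $U_0$ is odd, and that on $(0,\infty)$ it is $C^2$ with $U_0'>0$ and $U_0''/U_0'$ strictly decreasing. Then any two states of two different types among these three solve Problem~\ref{problem}.
\end{prop}

\begin{proof}
Put $q_i:=f_i(h)$. By~\eqref{eq:xj}, with $x_k=x$,
\[
\frac{x_i}{1-x_i}=\frac{\int_{-v}^0U_0'(q_i+z)\,dz}{\int_0^uU_0'(q_i+z)\,dz}.
\]
The odd function $U_0''/U_0'$ is strictly decreasing on both half-lines. In a forward or backward state with $q_j>q_i$, the ratio $U_0'(q_j+z)/U_0'(q_i+z)$ is therefore strictly decreasing on $[-v,u]$. Comparing it with its value at $z=0$ in both integrals gives $x_j>x_i$. In a balanced state, all $q_i$ are zero and all $x_i$ are equal. In all three types of state, $x_j-x$ thus has the sign of $q_j-q_k$, which is the sign of $h(c_k-c_j)$. This sign is different for the three types.
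\end{proof}

The proposition applies to $U_0(q)=|q|^{\gamma-1}q$ with $\gamma>1$, and to $U_0(q)=q+|q|q$. The two states need not be close to each other.

\section{Two impossible cases and no third}
\label{sec:global}

In Examples~\ref{ex:exp} and~\ref{ex:mid}, two distinct nonlinear pipes agree on an open set of states. We now show that this cannot happen on the set of all states.

\subsection{Arbitrary head loss functions}

The following theorem assumes nothing beyond~\eqref{eq:standing}. Its ``if'' part is due to~\cite[Section~5]{MS}.

\begin{thm}\label{thm:global}
Two candidates $(k,x)$ and $(j,y)$ in different pipes agree in all states if and only if $y=x$ and either $U_j=U_k$ or both $U_j$ and $U_k$ are linear.
\end{thm}

\begin{proof}
If $U=V$, then $\delta=0$ and~\eqref{eq:xj} gives $x_j=x$. For a linear pipe, \eqref{eq:head} reduces to $xu=(1-x)v$, whatever the slope. This proves the ``if'' part.

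Suppose now that the candidates agree in all states and that $U\neq V$. By Lemma~\ref{lem:recip}, $y=x$ and~\eqref{eq:recip} holds. We show that $U$ and $V$ are linear.

\emph{Step 1: $\delta$ and $\Omega$ are strictly monotone.} For every $q$, we have $U(q)=V(q+\delta(U(q)))$. So by~\eqref{eq:recip}, both $\delta(U(a))-\delta(h)$ and $\delta(h)-\delta(U(b))$ have the sign of $\Omega(\ell)$. With $g:=\delta\circ U$, it follows that
\begin{equation}\label{eq:sign}
\operatorname{sign}\big(g(b+\ell)-g(b)\big)=\operatorname{sign}\Omega(\ell)\qquad\text{for all } b\in\R,\ \ell>0 .
\end{equation}
Suppose $\Omega$ has a positive zero. Then $g$ is periodic and attains its maximum and minimum. Taking $b$ at these two points in~\eqref{eq:sign} gives $\Omega\equiv0$. Then $g\equiv g(0)=0$, contrary to $U\neq V$.

Thus $\Omega$ has constant sign on $(0,\infty)$. Exchanging the two pipes changes this sign, so we may assume $\Omega>0$. By~\eqref{eq:sign}, $\delta$ is strictly increasing. If $b$ is fixed and $\ell$ increases, then $h$ and $\tilde b$ increase. So $\Omega$ is strictly increasing by~\eqref{eq:recip}.

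\emph{Step 2: $\delta$ maps onto $\R$.} Let $c_\pm$ be the limits of $\delta$ at $\pm\infty$, and let $L$ be the limit of $\Omega$ at $\infty$. In~\eqref{eq:recip}, let $a\to\infty$ with $b=q$ fixed, and then let $b\to-\infty$ with $a=q$ fixed. In the extended real line, this gives
\[
V(q+c_+)=U(q)+xL,\qquad V(q+c_-)=U(q)-(1-x)L\qquad\text{for all } q .
\]
If $L$ were finite, both $U$ and $V$ would increase by $L$ whenever their argument increases by $c_+-c_-$. Then $\delta=F-f$ would have period $L>0$, contrary to Step~1. Hence $L=\infty$ and $c_\pm=\pm\infty$.

\emph{Step 3: $V$ and $f$ are Lipschitz.} Given $c\in\R$, choose $h$ with $\delta(h)=c$. The function $q\mapsto U(q)-V(q+c)$ equals $(1-x)\Omega(\ell)$ at $q=a(h,\ell)$, and $-x\Omega(\ell)$ at $q=b(h,\ell)$. It is therefore increasing on $\R$. Since $c$ is arbitrary,
\[
V(\tilde q+\eta)-V(\tilde q)\leq U(q+\eta)-U(q)\qquad\text{for all } q,\tilde q\in\R,\ \eta>0 .
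\]
By Lebesgue's theorem, a monotone function has a finite derivative almost everywhere. Let $q$ be such a point for $U$. Dividing $[\tilde q,\tilde q+\eta]$ into $N$ equal parts gives
\[
V(\tilde q+\eta)-V(\tilde q)\leq N\big(U(q+\eta/N)-U(q)\big)\to\eta U'(q)\qquad(N\to\infty).
\]
Let $m$ be the infimum of $U'(q)$ over these points. Then $V$ is Lipschitz, and its best constant $M=\operatorname{ess\,sup}V'$ satisfies $0<M\leq m<\infty$. The increment of an increasing function is at least the integral of its derivative, so
\begin{equation}\label{eq:lower}
U(q)-U(q-d)\geq md\qquad\text{for all } q\in\R,\ d\geq0 .
\end{equation}
Thus $f$ is Lipschitz with constant $1/m$.

\emph{Step 4: the resistances differ by a constant.} Fix $h$ at which $f$ and $F$ have finite derivatives, and note that $F'(h)\geq1/M$. Put $w:=U(a)-U(b)$ and $\tilde w:=V(\tilde a)-V(\tilde b)$. Then $w-\tilde w=\Omega(\ell)$ by~\eqref{eq:recip}, and
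\[
\ell=f(h+(1-x)w)-f(h-xw)=F(h+(1-x)\tilde w)-F(h-x\tilde w).
\]
As $\ell\downarrow0$, we get $\ell/w\to f'(h)$ and $\ell/\tilde w\to F'(h)$. With the convention $1/0=\infty$, therefore,
\begin{equation}\label{eq:K}
\frac1{f'(h)}-\frac1{F'(h)}=\lim_{\ell\downarrow0}\frac{\Omega(\ell)}{\ell}=:K\qquad\text{for almost all } h .
\end{equation}
The limit $K\geq0$ does not depend on $h$. It is finite, because the nonconstant Lipschitz function $f$ has $f'>0$ on a set of positive measure. Writing $Q:=1/F'(h)\in(0,M]$, we find that almost everywhere
\[
\delta'(h)=\frac1Q-\frac1{Q+K}\geq\frac1M-\frac1{M+K}=:\kappa .
\]
Since $\delta$ is increasing, it follows that
\begin{equation}\label{eq:kappa}
\delta(h+\varepsilon)-\delta(h)\geq\kappa\varepsilon\qquad\text{for all } h\in\R,\ \varepsilon>0 .
\end{equation}

\emph{Step 5: $M+K\leq m$.} Let $U'(q)$ and $V'(\tilde q)$ exist and be finite, with $U(q)\neq V(\tilde q)$. By Step~2, there is $h$ with $\delta(h)=\tilde q-q$. We have $q\neq f(h)$, since otherwise $U(q)=h=V(\tilde q)$. So $q$ is one of the flows $a,b$ in some state with head loss $h$. Let $z$ be the other flow, and let $\theta\in\{x,1-x\}$ be the weight of $q$ in~\eqref{eq:head}. With $\tilde z:=z+\delta(h)$,
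\[
\theta U(q)+(1-\theta)U(z)=h=\theta V(\tilde q)+(1-\theta)V(\tilde z).
\]
For small $\eta>0$, consider the state in which the candidate in pipe $j$ has the flows $\tilde q+\eta$ and $\tilde z$. Its leak flow is still positive, and its head loss is $h+\varepsilon$, where
\[
\varepsilon:=\theta\big(V(\tilde q+\eta)-V(\tilde q)\big).
\]
Put $d:=\delta(h+\varepsilon)-\delta(h)$. By agreement, the candidate in pipe $k$ has the flows $q+\eta-d$ and $z-d$ in this state. Using~\eqref{eq:lower} twice, we get
\begin{align*}
\varepsilon&=\theta\big(U(q+\eta-d)-U(q)\big)+(1-\theta)\big(U(z-d)-U(z)\big)\\
&\leq\theta\big(U(q+\eta)-U(q)\big)-md .
\end{align*}
By~\eqref{eq:kappa}, $d\geq\kappa\varepsilon$. Dividing by $\theta\eta$ and letting $\eta\downarrow0$ gives
\[
(1+\kappa m)V'(\tilde q)\leq U'(q).
\]
For each $q$, the condition $U(q)\neq V(\tilde q)$ excludes only one $\tilde q$. We take the essential supremum over $\tilde q$ and then the infimum over $q$, and obtain $(1+\kappa m)M\leq m$. This says that $\kappa\leq1/M-1/m$, or equivalently $M+K\leq m$.

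\emph{Step 6: linearity.} By~\eqref{eq:K} and Step~5, $1/f'\leq M+K\leq m$ almost everywhere. By Step~3, $f'\leq1/m$. So $f'=1/m$ almost everywhere. As $f$ is Lipschitz and $f(0)=0$, we get $U(q)=mq$. Every pair $\tilde a>\tilde b$ occurs in some state, so $w-\tilde w=\Omega(\ell)$ gives
\[
V(q+\ell)-V(q)=m\ell-\Omega(\ell)\qquad\text{for all } q\in\R,\ \ell>0 .
\]
Since $V(0)=0$, the function $V$ is additive. Being continuous, it is linear.
\end{proof}

\begin{rem}
Surjectivity in~\eqref{eq:standing} cannot be omitted. If the functions $c_i(e^q-1)$ of Example~\ref{ex:exp} are used for all real $q$, then $x_j=x$ in every state that the network can attain.
\end{rem}

\subsection{Consequences for the choice of states}

Theorem~\ref{thm:global} involves all states, but only a few of them have to be visited.

\begin{cor}\label{cor:n}
Suppose all states are available. Then Problem~\ref{problem} is solvable for every leak if and only if no two head loss functions are equal and at most one is linear. In that case, any nominal state and at most $n-1$ further states, chosen from the model and the previous readings, solve it.
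\end{cor}

\begin{proof}
Necessity is the ``if'' part of Theorem~\ref{thm:global}. For sufficiency, the nominal state leaves $n$ candidates by~\eqref{eq:xj}. As long as two remain, Theorem~\ref{thm:global} provides a state in which they predict different inflows. A reading in that state eliminates at least one of them, and it never eliminates the true leak.
\end{proof}

In practice, the pressure level and hence the leak flow can be varied only within limits. For smooth laws, an arbitrarily narrow range of leak flows is enough, provided the head loss is unrestricted.

\begin{cor}\label{cor:band}
Let $U_j$ and $U_k$ be $C^2$ with positive derivatives on $\R$, and let $J\subset(0,\infty)$ be a nonempty open interval. If $(k,x)$ and $(j,y)$ agree on $\R\times J$, then $y=x$ and the two pipes are identical or both linear.
\end{cor}

\begin{proof}
Every state in $\R\times J$ satisfies (A) or (B) of Theorem~\ref{thm:local}. The zero set of $\delta'$ is thus both open and closed. If $\delta'\equiv0$, then $U_j=U_k$, and $y=x$ by~\eqref{eq:xj}. Otherwise, (B) holds throughout $\R\times J$. Since $a$ takes all real values there, $\rho_k$ is analytic on $\R$. As $f_k'=1/\rho_k$, so is $U_k$. By symmetry, $U_j$ is analytic as well. The residual $r_j$ is then analytic on the connected set of all states and vanishes on an open subset. It vanishes everywhere, and Theorem~\ref{thm:global} applies.
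\end{proof}

\section{Conclusions}

We have given exact conditions for isolating a single leak among parallel pipes. Near a regular state, a false pipe survives only if it matches the leaking pipe locally or comes from a special triple. For distinct pipes with superlinear power laws or linear-plus-quadratic laws, neither happens, and any state together with almost any other localizes the leak. When all states are available, only identical pipes and linear pipes cannot be separated, and this holds without any smoothness.

These results assume exact data and known head loss functions, and we have not proved error bounds. The sensitivity formulas of~\cite{MS} are a natural starting point for such bounds. We also leave open whether Corollary~\ref{cor:band} holds for head loss functions that are merely continuous.

\end{document}
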